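\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rep}{\mathsf R}
\newcommand{\Vol}{\mathsf V}
\newcommand{\Bin}{\mathsf B}

\title{The Geometry of Optimally Robust Fairness Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neighborhood-based fairness audit compares each individual with $k$ nearby individuals. Its known stability guarantees require a separation margin, or are stated in terms of the unknown number of replaced neighbors. We determine, up to universal constants, how stable such an audit can be made with no margin assumption, when features move by $\eps$ and neighbors may lie up to $\delta$ beyond the $k$-th nearest one. Under worst case perturbations of $n$ points in any $d$-dimensional normed space, the optimal volatility has order $(\eps/\delta)\min\{d,\log(n/k)\}$. For large samples in an arbitrary metric space, robust audits are equivalent to separating random partitions of the space, and the rate in $\ell_p^d$ becomes $(\eps/\delta)d^{\max\{1/2,1/p\}}$. Under independent uniform noise in Euclidean space, we construct an audit whose volatility is $O(\eps/\delta)$ on every dataset, whatever the values of $n$, $k$ and $d$. This rate is optimal. It cannot be obtained by counting replaced neighbors, because every audit must sometimes replace a fraction of order $\sqrt d\,\eps/\delta$ of them.
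\end{abstract}

\section{Introduction}

Individual fairness asks that a model treat similar people alike \cite{dwork}. A standard way to check it is the consistency score, which compares each prediction with the predictions of the $k$ nearest neighbors \cite{zemel}. The features that define those neighbors are measured with error, and may be supplied by the party under audit. The score is useful as evidence only if small changes in the features cannot move it far.

Maity \cite{maity} initiated the study of this problem, holding the predictions fixed and moving every point by at most $\eps$. That work shows that a neighborhood survives if the gap between the $k$-th and $(k+1)$-st distances exceeds $4\eps$. It also defines \emph{audit volatility}, the expected change in an individual's score, and bounds it by the expected fraction of replaced neighbors.

These results leave the main design question open. Margins shrink as the sample grows, and without a margin the replaced fraction is not controlled. It has not been known whether any neighborhood-based audit is robust on all datasets, or which property of the feature space decides this. Nor is it clear that replacement is the right quantity to control: in \cite[Appendix B]{maity} the observed volatility is only 2 to 5 percent of the replacement bound.

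In this paper, we answer these questions by optimizing over the audit itself. We allow every rule that selects $k$ neighbors within an additive slack $\delta$ of the $k$-th nearest distance without looking at the predictions. Some slack is necessary, and it is also natural: the exact neighbors computed from perturbed features already have slack up to $4\eps$ with respect to the true features.

Our contributions are as follows. All rates are capped at a constant.

\begin{itemize}
\item We show that the optimal worst case volatility in every $d$-dimensional normed space has order $(\eps/\delta)\min\{d,\log(n/k)\}$, for all $n\ge4k$. A simple rule that uses only pairwise distances attains it (Theorem~\ref{thm:norm}).

\item We characterize the optimal large-sample volatility in every metric space. It is governed by the least probability with which a random partition into cells of bounded diameter separates nearby points (Theorem~\ref{thm:metric}). In $\ell_p^d$ it has order $(\eps/\delta)d^{\max\{1/2,1/p\}}$, already for binary predictions (Corollary~\ref{cor:lp}).

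\item For the uniform Euclidean noise used in the experiments of \cite{maity}, we construct an audit with volatility $O(\eps/\delta)$ on every dataset in every dimension (Theorem~\ref{thm:noise}), and prove a matching lower bound (Theorem~\ref{thm:noiselower}).

\item We compare optimal volatility with optimal replacement. Under worst case perturbations they obey the same bounds. Under uniform noise they differ by a factor of order $\sqrt d$.
\end{itemize}

\section{Related Work}

\paragraph{Stability of Neighborhoods and Audits} The perturbation model, neighborhood replacement and audit volatility come from \cite{maity}. Margin conditions for preserving nearest neighbor sets also appear in \cite{maitydas,sumiya}. These works analyze the exact nearest neighbor rule. We require no margin, and our lower bounds apply to all neighborhood rules.

\paragraph{Lipschitz Selection and Smoothing} The closest quantitative result is due to Epasto et al.~\cite{epasto}. They show that selecting a $\delta$-approximate maximum of $n$ numbers has optimal $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Theta(\log n/\delta)$. This corresponds to one individual and $k=1$. An audit makes $n$ selections that are coupled through one point set, and this coupling brings in the geometry. Stability under shared randomness is studied for graph problems in \cite{kumabe}. Noise injection is a standard route to robust classification \cite{cohen}, and its effect on nearest neighbor prediction is studied in \cite{xing}. We use it to select neighbors, subject to a hard constraint on their distance.

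\paragraph{Random Partitions and Metric Geometry} Separating random partitions were introduced by Bartal \cite{bartal}. Their optimal parameters in $\ell_p^d$ are due to Charikar et al.~\cite{charikar} for $p\le2$ and to Naor \cite{naor} for $p>2$. They have been used to compute poisoning attacks on nearest neighbor classifiers \cite{centurion}. Our proofs borrow several tools: a random radius with a random order, analyzed by a harmonic sum \cite{ckr,frt}; min-wise sampling \cite{broder}; correlated sampling \cite{kt} and its use in constructing partitions \cite{kr}; Stone's cone argument \cite{stone}; and the existence of exponentially large separated sets in every unit ball \cite{abv}.

\section{Framework for Neighborhood Rules}

We keep the audit model of \cite{maity} with mean aggregation, and make the choice of neighborhoods a design variable. Throughout, $c$ and $C$ denote positive universal constants, $\asymp$ denotes equality up to such constants, and logarithms are natural.

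\subsection{Faithful Neighborhood Rules}

A dataset is a tuple $X=(x_1,\dots,x_n)$ in a metric space $(\mathcal M,\dist)$, with repetitions allowed. Fix $1\le k<n$. Let $r_i(X)$ be the $k$-th smallest of the distances $\dist(x_i,x_j)$, $j\ne i$. A dataset $X'$ is an \emph{$\eps$-perturbation} of $X$ if $\dist(x_i,x_i')\le\eps$ for all $i$.

\begin{definition}[Faithful Rule]
A \emph{$\delta$-faithful rule} takes $X$ and a random seed and returns sets $N_i(X)\subseteq[n]\setminus\{i\}$ of size $k$ such that, for every seed,
\[
\dist(x_i,x_j)\le r_i(X)+\delta\qquad\text{for all }j\in N_i(X).
\]
Its \emph{weights} are $w_{ij}(X)=\Pr(j\in N_i(X))/k$.
\end{definition}

Each individual has a fixed prediction $y_i$, a vector of any finite length with entries in $[0,1]$. With $g_{ij}=1-\|y_i-y_j\|_\infty$, the local and overall audit scores are
\[
A_i(X)=\sum_j w_{ij}(X)\,g_{ij},\qquad \bar A(X)=\frac1n\sum_i A_i(X).
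\]
The scores are averaged over the seed and are therefore deterministic. Our upper bounds use only that $g_{ij}\in[0,1]$.

\paragraph{Examples.} The exact nearest neighbor rule is $\delta$-faithful for every $\delta$, and for scalar predictions it gives the usual consistency score. Every probability vector with entries at most $1/k$ is a mixture of uniform distributions on $k$-sets. Hence the definition also covers all weighted audits with the stated locality and weights at most $1/k$.

\subsection{Measures of Instability}

Run the rule on $X$ and $X'$ with the same seed, and let $R_i=N_i(X)\triangle N_i(X')$. The \emph{replacement rate}, and the \emph{audit volatility} for a random perturbation $X'$, are
\[
\rho(X,X')=\frac1{nk}\sum_i\E_{\rm seed}|R_i|,\qquad
\kappa=\frac1n\sum_i\E_{X'}|A_i(X)-A_i(X')|.
\]
Since $|R_i|/2$ neighbors are exchanged and $g_{ij}\in[0,1]$,
\begin{equation}\label{eq:chain}
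\E_{X'}|\bar A(X)-\bar A(X')|\le\kappa\le\tfrac12\E_{X'}\rho(X,X').
\end{equation}

\begin{definition}[Optimal Instability]
For $\Omega\subseteq\mathcal M$, let
\[
\Rep_n(\Omega)=\inf\,\sup_{X,X'}\rho(X,X'),\qquad
\Vol_n(\Omega)=\inf\,\sup_{X,X',y}|\bar A(X)-\bar A(X')|.
\]
The infima are over $\delta$-faithful rules, and $X,X'\in\Omega^n$ range over $\eps$-perturbations of each other. Define $\Bin_n$ like $\Vol_n$, with predictions restricted to $y_i\in\{0,1\}$. For fixed $k$, put
\[
\Rep_\infty(\mathcal M)=\sup_{\Omega\subseteq\mathcal M\text{ compact}}\ \limsup_{n\to\infty}\Rep_n(\Omega),
\]
and define $\Vol_\infty$ and $\Bin_\infty$ in the same way.
\end{definition}

By \eqref{eq:chain}, $\Bin_n\le\Vol_n\le\Rep_n/2$. The optimal volatility against the worst perturbation distribution lies between $\Vol_n$ and $\Rep_n/2$, and for binary predictions it lies between $\Bin_n$ and $\Rep_n/2$. We prove upper bounds on the largest of these quantities and lower bounds on the smaller ones.

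\section{Optimal Stability of Local Fairness Audits}

We first bound replacement without a margin. We then treat worst case perturbations, in normed spaces and in general metric spaces. Finally we turn to random perturbations.

\subsection{A Replacement Bound without Margins}

Let $C_i(t)=\{j\ne i:\dist(x_i,x_j)\le r_i(X)+t\}$. For $t\ge0$ this set has at least $k$ elements.

\begin{definition}[Random Slack Rule]
Let $K_i\subseteq[n]\setminus\{i\}$ be a \emph{preferred set} of size at most $k$, which is empty unless specified. Order the individuals with $K_i$ first and the others in uniformly random order. Independently draw $T$ uniformly from $[\delta/2,\delta]$. Return the first $k$ elements of $C_i(T)$.
\end{definition}

This rule is $\delta$-faithful. Its stability depends on the following quantity, which takes the place of the margin.

\begin{definition}[Local Growth]
The \emph{local growth} at $x_i$ is $h_i=\log\bigl(|C_i(5\delta/4)|/|C_i(\delta/4)|\bigr)$.
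\end{definition}

\begin{lemma}[Replacement via Local Growth]\label{lem:slack}
Let $X'$ be an $\eps$-perturbation of $X$ with $\eps\le\delta/16$. Run the random slack rule on both with the same preferred set $K_i$. Put $\beta_i=1-|K_i\cap C_i(\delta/4)|/k$, where $C_i$ and $h_i$ refer to $X$. Then
\[
\frac{\E|R_i|}{k}\le\frac{32\eps}{\delta}\,(1+\beta_ih_i).
\]
\end{lemma}

\begin{proof}[Proof Sketch]
A replacement requires a candidate that is close to the random boundary and early in the random order. The probabilities form a harmonic sum. See Appendix~\ref{app:slack}.
\end{proof}

Always $h_i\le\log(n/k)$, and a single individual can come close to this value even on the line. The average is much smaller.

\begin{lemma}[Average Local Growth]\label{lem:growth}
Every dataset in a $d$-dimensional normed space satisfies $\frac1n\sum_ie^{h_i}\le e^{5d}$.
\end{lemma}

\begin{proof}[Proof Sketch]
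Count from the side of the candidate, covering nearby individuals by small sets and distant ones by cones. See Appendix~\ref{app:slack}.
\end{proof}

\subsection{Optimal Robustness in Normed Spaces}

The two lemmas give an upper bound that no rule and no choice of norm can improve.

\begin{theorem}[Optimal Robustness at Every Sample Size]\label{thm:norm}
For every normed space $E$ of dimension $d\ge1$, all $n\ge4k$ and all $\eps,\delta>0$,
\[
\Bin_n(E)\asymp\Vol_n(E)\asymp\Rep_n(E)\asymp
\min\Bigl\{1,\ \frac\eps\delta\min\Bigl\{d,\log\frac nk\Bigr\}\Bigr\}.
\]
The random slack rule attains the upper bound.
\end{theorem}

\begin{proof}[Proof Sketch]
For the lower bound, many mutually distant individuals must draw their neighbors from one short segment. The segment carries $L\asymp\min\{d,\log(n/k)\}$ groups of doubling sizes. An exchange between adjacent groups moves points by $O(\delta/L)$ and preserves the multiset of positions, but changes the predictions in every usable group. See Appendix~\ref{app:norm}.
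\end{proof}

In particular, a perturbation of size $O(\delta/\min\{d,\log(n/k)\})$ can move the overall consistency score of a binary classifier by a constant, whichever faithful rule is used. For the exact rule, every positive $\eps$ suffices.

\subsection{Optimal Robustness in Arbitrary Metric Spaces}

The hard datasets above consist mostly of isolated individuals. When the sample is large for its domain, this obstruction disappears. What remains is described by a classical invariant.

\begin{definition}[Separation Profile]
Let $s_{\mathcal M}(\eps,\delta)$ be the least $s$ with the following property. Every finite $F\subseteq\mathcal M$ has a random partition into cells of diameter at most $\delta$ that separates each pair at distance at most $\eps$ with probability at most $s$.
\end{definition}

\begin{theorem}[Robust Audits and Random Partitions]\label{thm:metric}
For every metric space $\mathcal M$, every $k$ and all $\eps,\delta>0$,
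\[
\tfrac1{16}\,s_{\mathcal M}(\eps,2\delta)\ \le\ \Vol_\infty(\mathcal M)\ \le\ \tfrac12\Rep_\infty(\mathcal M)\ \le\ 7\,s_{\mathcal M}(\eps,\delta).
\]
More precisely, if $\Omega\subseteq\mathcal M$ is covered by $J$ sets of diameter at most $\eps$, then $\Rep_n(\Omega)\le14\,s_{\mathcal M}(\eps,\delta)+8kJ/n$.
\end{theorem}

\begin{proof}[Proof Sketch]
Given a partition, compare each individual with $k$ random members of the same cell. Conversely, test a stable audit on perturbations that exchange nearby individuals. Stability forces nearby locations to receive similar weights, and correlated sampling turns those weights into a partition. See Appendix~\ref{app:metric}.
\end{proof}

Thus, up to constants and a factor of two in the slack, the most robust audit of individual fairness compares people within random groups that are fixed before the data are seen. Adapting to the data gives no further advantage.

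The general lower bound uses vector predictions, and may give different predictions to individuals with equal features. The latter occurs when a model uses an attribute that the audit's metric omits. In the standard feature spaces, binary classifiers already attain the rate.

\begin{corollary}[$\ell_p$ Feature Spaces]\label{cor:lp}
For $1\le p\le\infty$ and all $d,k,\eps,\delta$,
\[
\Bin_\infty(\ell_p^d)\asymp\Vol_\infty(\ell_p^d)\asymp\Rep_\infty(\ell_p^d)\asymp
\min\Bigl\{1,\ \frac\eps\delta\,d^{\max\{1/2,\,1/p\}}\Bigr\}.
\]
\end{corollary}

\begin{proof}[Proof Sketch]
The upper bound uses the partitions of \cite{charikar,naor}. For the lower bound, place the data on a small cube. Every faithful rule rarely compares individuals across some coordinate, and the predictions can follow that coordinate. See Appendix~\ref{app:metric}.
\end{proof}

\subsection{Audit Volatility under Random Perturbations}

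We now work in Euclidean space $\R^d$ with \emph{uniform noise}: $X'=X+\xi$, where $\xi_1,\dots,\xi_n$ are independent and uniform in the ball of radius $\eps$. Rules are assumed measurable in $X$.

\begin{definition}[Dithered Rule]
Let $m=\lfloor2^{-15}\delta^2/\eps^2\rfloor$. If $m=0$, use the exact rule. Otherwise draw $\tau$ uniformly from $\{m,\dots,2m-1\}$, and let $S$ be the sum of $\tau$ independent copies of $\xi$. Run the random slack rule on $X$, taking as $K_i$ the $k$ nearest neighbors of $i$ in $X+S$.
\end{definition}

The dithered rule is $\delta$-faithful, however large $S$ happens to be.

\begin{theorem}[Dimension-Free Audit Volatility]\label{thm:noise}
For all $d$ and $n>k\ge1$, every dataset in $\R^d$ and all predictions, the volatility of the dithered rule under uniform noise satisfies
\[
\kappa\le500\,\eps/\delta.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The true noise is one of $\tau+1$ exchangeable summands, so it accounts for at most a $1/m$ share of the variance of any statistic of their sum. Randomizing $\tau$ makes its effect on the mean at most $1/m$. Enforcing faithfulness could cost a factor $d$ through the local growth. However, the fraction $\beta_i$ of preferred neighbors at risk is exponentially small in $d$ on average, and Lemma~\ref{lem:slack} charges only for those. See Appendix~\ref{app:noise}.
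\end{proof}

\begin{theorem}[Lower Bounds under Uniform Noise]\label{thm:noiselower}
Fix $d,k,\eps,\delta$ and let $n$ be sufficiently large. For every $\delta$-faithful rule, under uniform noise,
\begin{enumerate}
\item[(a)] some dataset and binary classifier have $\kappa\ge c\min\{1,\eps/\delta\}$;
\item[(b)] some dataset has $\E_{X'}\rho(X,X')\ge c\min\{1,\sqrt d\,\eps/\delta\}$.
\end{enumerate}
Both bounds hold on average over independent uniform samples from a large cube.
\end{theorem}

\begin{proof}[Proof Sketch]
Resample the noise of one individual. Part (a) uses a classifier that is constant on random slabs. Part (b) turns the weights into a partition and applies isoperimetry. See Appendix~\ref{app:noise}.
\end{proof}

Part (a) shows that Theorem~\ref{thm:noise} is optimal, and Corollary~\ref{cor:lp} shows that part (b) is tight for large samples. At $\eps=\delta/\sqrt d$, every rule replaces a constant fraction of the neighbors on some dataset, while the dithered audit has volatility $O(1/\sqrt d)$ on all datasets. The replacement bound on volatility can therefore lose a factor of order $\sqrt d$, even when the rule is chosen to optimize that bound.

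\section{Conclusion}

We determined the optimal robustness of neighborhood-based fairness audits without margin assumptions. Against worst case perturbations, the price of robustness is $\min\{d,\log(n/k)\}$ for arbitrary data in a normed space, and is given by the separation profile for large samples in any metric space. Against uniform Euclidean noise, it is a universal constant.

These results are theoretical, and the constants have not been optimized. The large-sample regime may require exponentially many points in the dimension. The dithered rule uses knowledge of the noise distribution, and its guarantee concerns the score averaged over seeds, which $t$ independent runs estimate with expected error $O(t^{-1/2})$. The lower bounds do not cover audits that choose their comparisons after seeing the predictions.

\appendix
\section{Complete Proofs}

\subsection{Common Tools}

We use three standard facts.

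\emph{Nets.} A subset of a ball of radius $R$ in a $d$-dimensional normed space has an $r$-net of size at most $(1+2R/r)^d$.

\emph{Riesz's inequality} \cite[Theorem 3.7]{liebloss}. For nonnegative integrable functions on $\R^d$, the integral $\iint f_1(x)f_2(x-x')f_3(x')\,dx\,dx'$ does not decrease when each function is replaced by its symmetric decreasing rearrangement.

\emph{Ordering.} Let $C,C'$ be subsets of size at least $k$ of an ordered set $U$. Any of the first $k$ elements of $U$ that lies in $C\cap C'$ is among the first $k$ elements of both $C$ and $C'$.

Call a rule \emph{symmetric} if, for $i\ne j$, the weight $w_{ij}(X)$ depends only on $x_i$, $x_j$ and the multiset of positions in $X$.

\begin{lemma}[Two Reductions]\label{lem:reduce}
The infima defining $\Vol_n$ and $\Bin_n$ may be restricted to symmetric rules. If $\Omega$ is a convex subset of a normed space and $\Bin_n(\Omega)\ge b$ at perturbation size $\eta$, then $\Bin_n(\Omega)\ge\frac b2\min\{1,\eps/\eta\}$ at size $\eps$.
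\end{lemma}

\begin{proof}
Relabel the individuals uniformly at random, run the rule, and undo the relabeling. The new rule is faithful. Its overall score is an average of the old score over relabelings of $(X,y)$, so its worst case change is no larger. Its weights commute with relabeling, which makes it symmetric.

For the second claim, divide the segment from $X$ to $X'$ into $\lceil\eta/\eps\rceil$ equal steps and use the triangle inequality.
\end{proof}

\begin{lemma}[Correlated Sampling, after \cite{kt}]\label{lem:cs}
Let $(\mu_x)$ be a family of nonnegative vectors on a finite set $F$, each of total mass at least $1$. There are jointly distributed elements $z(x)\in\operatorname{supp}\mu_x$ with $\Pr(z(x)\ne z(x'))\le\|\mu_x-\mu_{x'}\|_1$ for all $x,x'$.
\end{lemma}

\begin{proof}
Take a unit intensity Poisson process of triples $(z,u,t)\in F\times(0,\infty)^2$. Let $z(x)$ be the first coordinate of the triple with least $t$ among those with $u<\mu_x(z)$. We have $z(x)=z(x')$ if the earliest triple under $\max\{\mu_x,\mu_{x'}\}$ is also under $\min\{\mu_x,\mu_{x'}\}$. This fails with probability $\|\mu_x-\mu_{x'}\|_1/\|\max\{\mu_x,\mu_{x'}\}\|_1$.
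\end{proof}

\subsection{A Replacement Bound without Margins}\label{app:slack}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Put $e_j=\dist(x_i,x_j)-r_i(X)$. Each distance changes by at most $2\eps$, hence so does $r_i$, and $e_j$ changes by at most $4\eps$. The candidate sets for $X$ and $X'$ therefore both lie between $C_i(T-4\eps)$ and $C_i(T+4\eps)$. By the ordering fact, $|R_i|/2$ is at most the number of $j\notin C_i(T-4\eps)$ among the first $k$ elements of $C_i(T+4\eps)$.

Such a $j$ satisfies $T-4\eps<e_j\le T+4\eps$, which has probability at most $16\eps/\delta$. It is also a \emph{record}, by which we mean that $\delta/4<e_j\le5\delta/4$ and that $j$ is among the first $k$ elements of $C_i(e_j)$. Being a record is independent of $T$. Thus
\[
\E|R_i|\le\frac{32\eps}\delta\,\E[\text{number of records}].
\]

Let $b=k\beta_i$. The set $C_i(\delta/4)$ contains $k-b$ members of $K_i$. If $b=0$ there are no records, so assume $b\ge1$. At most $b$ records belong to $K_i$. List the individuals outside $K_i\cup\{i\}$ by increasing $e_j$. The number of them in $C_i(\delta/4)$ is
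\[
s_0=|C_i(\delta/4)|-k+b\ge\beta_i|C_i(\delta/4)|.
\]
For $s>s_0$, the $s$-th individual in the list can be a record only if the random order ranks it among the first $b$ of the first $s$ listed individuals. This has probability at most $b/s$. The expected number of records is therefore at most
\[
b+b\log\frac{|C_i(5\delta/4)|}{s_0}\le k\beta_i\Bigl(1+\log\frac1{\beta_i}+h_i\Bigr)\le k(1+\beta_ih_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Partition the unit sphere into at most $9^d$ sets of diameter at most $1/2$, and consider the cones they generate. If $x,x'$ lie in one cone and $0<\|x'\|\le\|x\|$, then passing through the point $(\|x'\|/\|x\|)x$ gives
\begin{equation}\label{eq:cone}
\|x-x'\|\le\|x\|-\|x'\|/2.
\end{equation}
Now write
\[
\sum_ie^{h_i}=\sum_j\ \sum_{i:\,j\in C_i(5\delta/4)}\frac1{|C_i(\delta/4)|}.
\]
Fix $j$, translate so that $x_j=0$, and consider the indices $i$ in the inner sum.

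The ball of radius $3\delta$ splits into at most $49^d$ pieces of diameter at most $\delta/4$. If a piece contains $q\ge1$ of these indices, each has $|C_i(\delta/4)|\ge\max\{1,q-1\}$. The piece contributes at most $2$.

Next consider the indices in one cone with $\|x_i\|>3\delta$, and let $i$ have the largest norm. Since $\|x_i\|\le r_i+5\delta/4$, inequality \eqref{eq:cone} puts all the others at distance less than $r_i$ from $x_i$. There are at most $k-1$ such individuals. The cone thus has at most $k$ terms, each at most $1/k$.

The inner sum is at most $2\cdot49^d+9^d\le e^{5d}$.
\end{proof}

The same use of \eqref{eq:cone} gives Stone's lemma \cite{stone}: in a dataset of distinct points, each point is among the $k$ nearest neighbors of at most $9^dk$ others.

\subsection{Optimal Robustness in Normed Spaces}\label{app:norm}

The lower bound needs many separated points that all recede from the origin in a common direction. The first step below is a weak form of a result in \cite{abv}.

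\begin{lemma}[Separated Points with a Common Direction]\label{lem:sites}
Let $u$ be a unit vector in a $d$-dimensional normed space. There are at least $\lfloor e^{d/400}/2\rfloor/21$ points $q_a$ such that $\|q_a\|=1.1$, $\|q_a-q_b\|>1.2$ for $a\ne b$, and $\|q_a+tu\|\ge1.1+t/21$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $v,v'$ be independent and uniform in the unit ball $B$. By Riesz's inequality for the indicators of $B$, $1.3B$ and $B$, the probability that $\|v-v'\|\le1.3$ is at most its value for the Euclidean norm. In the Euclidean ball, two points of length at least $0.99$ whose angle has cosine at most $0.1$ are more than $1.3$ apart. The standard spherical cap estimate therefore bounds the probability by $2(0.99)^d+e^{-d/200}\le3e^{-d/200}$. By a union bound, $B$ contains $\lfloor e^{d/400}/2\rfloor$ points $v_a$ at mutual distances greater than $1.3$.

The convex function $t\mapsto\|v_a+tu\|$ is at most $1$ at $t=0$, and equals $1.1$ at some $t_a\in(0,2.1]$. Its slope beyond $t_a$ is therefore at least $1/21$. At least a $1/21$ fraction of the $t_a$ lie in one interval of length $0.1$. For these indices take $q_a=v_a+t_au$.
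\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $D=\min\{d,\log(n/k)\}\ge1$.

\emph{Upper bound.} Lemma~\ref{lem:growth}, Jensen's inequality and $h_i\le\log(n/k)$ give $\frac1n\sum_ih_i\le5D$. For $\eps\le\delta/16$, Lemma~\ref{lem:slack} gives $\rho\le192D\eps/\delta$. The trivial bound $\rho\le2$ covers the remaining cases.

\emph{Lower bound for $D<12800$.} By Lemma~\ref{lem:reduce}, we may fix a symmetric rule. Put $\lfloor n/2\rfloor$ individuals with prediction $1$ at one point, and the rest with prediction $0$ at a point $2\delta$ away. All $r_i$ vanish, so the overall score is $1$. Move the second group onto the first. The weights become uniform and the score falls below $1/2$. Lemma~\ref{lem:reduce} gives $\Bin_n\ge\frac14\min\{1,\eps/(2\delta)\}$, which suffices.

\emph{Lower bound for $D\ge12800$.} Again fix a symmetric rule. Set $L=\lfloor D/400\rfloor-15\ge D/800$ and $\eta=22\delta/L$. Then $2^{L+15}\le\min\{e^{d/400},n/k\}$, so Lemma~\ref{lem:sites} supplies $2^{L+9}$ points $q_a$. Form a block with two kinds of individuals:
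\begin{itemize}
\item at each point $10\delta q_a$, place $\lceil k/2\rceil$ \emph{observers} with prediction $1$;
\item for $0\le\ell\le L$, place at $-\ell\eta u$ a \emph{level} with $k2^\ell$ individuals of each prediction.
\end{itemize}
There are at least $k2^{L+8}$ observers and fewer than $k2^{L+2}$ members of levels. The block has at most $k2^{L+10}\le n/32$ individuals. Let $X$ consist of as many far apart copies of the block as possible, with the remaining individuals at one distant point. At most a fraction $1/64+1/32=3/64$ of all individuals are not observers.

An observer has $r_i=11\delta$, its distance to level $0$. Observers at other points and the members of level $L$ are more than $12\delta$ away. Observers at the same point receive total weight at most $(\lceil k/2\rceil-1)/k\le1/2$. So at least half of each observer's weight lies on levels $0,\dots,L-1$ of its block.

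For every $\ell<L$, simultaneously exchange the $k2^\ell$ zeros of level $\ell$ with $k2^\ell$ of the ones of level $\ell+1$. No one moves twice, so this is an $\eta$-perturbation. The multiset of positions is unchanged. By symmetry, each observer gives each level the same total weight as before, spread evenly over its members. The fraction of zeros in each level $\ell<L$ has fallen from $1/2$ to at most $1/4$. Hence every observer's score rises by at least $1/8$, and the overall score rises by at least
\[
\frac{61}{64}\cdot\frac18-\frac3{64}>\frac1{16}.
\]
Lemma~\ref{lem:reduce} now gives $\Bin_n\ge\frac1{32}\min\{1,L\eps/(22\delta)\}$.
\end{proof}

\begin{remark}
Repeated points are inessential in normed spaces. Given $X$ and $X'$, choose a dataset $X''$ of distinct points near their midpoint. Both are $\eps$-perturbations of $X''$, and one of them realizes at least half of the score change. On $X''$ the predictions are a function of the features.
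\end{remark}

\subsection{Optimal Robustness in Arbitrary Metric Spaces}\label{app:metric}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
\emph{From partitions to audits.} Write $s=s_{\mathcal M}(\eps,\delta)$. We first obtain a random partition of all of $\Omega$. The equivalence relations whose classes have diameter at most $\delta$ form a compact subset of $\{0,1\}^{\Omega\times\Omega}$, and the Radon probability measures on this set are weak-$*$ compact. For a pair at distance at most $\eps$, being separated with probability at most $s$ is a closed condition. Any finitely many of these conditions can be met, by partitioning a finite set and making all other points singletons. Hence one measure meets them all.

Draw such a partition and an independent uniform order of $[n]$. If the cell of $i$ contains at least $k$ other individuals, select the first $k$ of them. Otherwise call $i$ \emph{exceptional} and use its exact neighbors. This rule is $\delta$-faithful.

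In any dataset, all but at most $2kJ$ individuals have $2k$ others within distance $\eps$. By Markov's inequality, each such individual is exceptional with probability at most $2s$. The expected number of individuals that are exceptional in $X$ or in $X'$ is thus at most $4sn+4kJ$.

Fix the partition, and let $Z$ be the set of individuals whose cell changes. For one cell, let $P$ and $P'$ be its members before and after. If $i\in P\cap P'$ is exceptional in neither dataset, the ordering fact gives
\[
\frac{\E|R_i|}{2k}\le\frac{|P\triangle P'|}{|P\cup P'|-1}.
\]
If $P\ne P'$ then $|P\cap P'|\le|P\cup P'|-1$, so these terms sum to at most $|P\triangle P'|$. Over all cells they sum to at most $2|Z|$. For members of $Z$ and exceptional individuals, use $|R_i|\le2k$. Since $\E|Z|\le sn$, we obtain $\rho/2\le3s+4s+4kJ/n$. Every compact $\Omega$ has a finite cover, so the upper bound follows.

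\emph{From audits to partitions.} Fix a finite $F\subseteq\mathcal M$ with $s_F:=s_F(\eps,2\delta)>0$. By linear programming duality, there is a rational probability distribution $\pi$ on the pairs $e=\{x,x'\}\subseteq F$ at distance at most $\eps$ such that
\begin{equation}\label{eq:dual}
\text{every partition into cells of diameter at most $2\delta$ separates $\pi$-mass at least $s_F$.}
\end{equation}
There are arbitrarily large $n$ for which $q_e=\pi_en/4$ is an integer at least $k$ for every $e$ in the support of $\pi$. Fix such an $n$ and a symmetric rule on $F^n$.

For each $e$, put $2q_e$ individuals at each endpoint. This defines $X$. To obtain $X'$, let $q_e$ of the individuals at each endpoint move to the other endpoint. The multiset of positions is unchanged, all $r_i$ vanish, and exactly half of the $n_z$ individuals at each occupied location $z$ stay in place.

By symmetry, in both datasets $w_{ij}+w_{ji}$ is the same function $b(\cdot,\cdot)$ of the two locations. For occupied $x$ and $z$, define $\mu_x(z)=n_zb(x,z)$. The vector $\mu_x$ has mass at least $1$ and is supported within distance $\delta$ of $x$. Apply Lemma~\ref{lem:cs}, group the occupied locations by $z(x)$, and make the other points of $F$ singletons. The cells have diameter at most $2\delta$, so \eqref{eq:dual} gives
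\begin{equation}\label{eq:rows}
\sum_{e=\{x,x'\}}\pi_e\|\mu_x-\mu_{x'}\|_1\ge s_F.
\end{equation}

It remains to find predictions that detect this difference. For $i\ne j$, put $\Delta_{ij}=b(x_i',x_j')-b(x_i,x_j)$. The total weight is $n$ in both datasets, so $\sum_{i<j}\Delta_{ij}=0$. Define $y_i\in[0,1]^n$ by $y_i(i)=0$, by $y_i(j)=1$ if $\Delta_{ij}>0$, and by $y_i(j)=1/2$ otherwise. Then $\|y_i-y_j\|_\infty=y_i(j)$, and so
\[
\bar A(X)-\bar A(X')=\frac1n\sum_{i<j}\Delta_{ij}\,y_i(j)=\frac1{4n}\sum_{i<j}|\Delta_{ij}|.
\]
Keep only the pairs in which one individual moves and the other stays. An individual moving between $x$ and $x'$ contributes $\frac12\|\mu_x-\mu_{x'}\|_1$ to the last sum, and there are $2q_e$ such individuals. By \eqref{eq:rows}, the score changes by at least $s_F/16$. Taking the supremum over $F$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
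Let $\alpha=\max\{1/2,1/p\}$. For every $\delta$, the space $\ell_p^d$ has a random partition into cells of diameter at most $\delta$ that separates any $x,x'$ with probability at most $Cd^\alpha\|x-x'\|_p/\delta$; see \cite{charikar} and \cite[Corollary 4]{naor}. Theorem~\ref{thm:metric} gives the upper bound.

For the lower bound, choose $m\ge d/2$ unit vectors $u_a$ such that
\[
\Bigl\|\sum_az_au_a\Bigr\|_p\ge|\operatorname{supp}z|^\alpha\qquad\text{for all }z\in\{0,\pm1\}^m.
\]
For $p\le2$, take the coordinate vectors. For $p>2$, let $m$ be the largest power of two not exceeding $d$, and take the rows of an $m\times m$ Hadamard matrix multiplied by $m^{-1/p}$. The inequality then follows from orthogonality and the bound $\|v\|_p\ge m^{1/p-1/2}\|v\|_2$ on $\R^m$.

Let $\eta=\delta(4/m)^\alpha\le8\delta/d^\alpha$. Place $2q$ individuals, for any $q\ge k$, at each vertex $\eta\sum_ab_au_a$, $b\in\{0,1\}^m$. Let $\Omega$ be the convex hull of these vertices, and fix a symmetric rule. All $r_i$ vanish, so the vertices of $i$ and $j$ differ in at most $m/4$ coordinates whenever $w_{ij}>0$. Hence, for some coordinate $a$, the predictions $y=b_a$ have overall score at least $3/4$.

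Now exchange $q$ individuals in each direction along every edge parallel to $u_a$. Each vertex then has $q$ individuals of each prediction, and symmetry makes the score at most $1/2$. Lemma~\ref{lem:reduce} gives $\Bin_n(\Omega)\ge\frac18\min\{1,\eps/\eta\}$ for arbitrarily large $n$.
\end{proof}

\subsection{Audit Volatility under Random Perturbations}\label{app:noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
If $m=0$, the claimed bound exceeds $1$. So assume $m\ge1$. Then $\eps\le\delta/16$ and $m\ge2^{-16}\delta^2/\eps^2$.

Let $F_i(X,Z)\in[0,1]$ be the score of $i$ under the random slack rule on $X$, when $K_i$ consists of the $k$ nearest neighbors of $i$ in $Z$. Thus $A_i(X)=\E_SF_i(X,X+S)$. Put $Z=X+\xi+S$ and $G_i(\xi)=\E_SF_i(X,Z)$. Then
\begin{equation}\label{eq:split}
A_i(X+\xi)-A_i(X)=\bigl(\E G_i-A_i(X)\bigr)+\bigl(G_i(\xi)-\E G_i\bigr)+\E_S\bigl[F_i(X+\xi,Z)-F_i(X,Z)\bigr].
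\end{equation}

\emph{First term.} The variable $\xi+S$ is a sum of $\tau+1$ independent copies of the noise. The laws of $\tau$ and $\tau+1$ are at total variation distance $1/m$. So the first term is at most $1/m$ in absolute value.

\emph{Second term.} Fix $\tau$. Then $H=F_i(X,Z)$ is a symmetric function of $\tau+1$ independent copies $\xi^{(0)}=\xi,\xi^{(1)},\dots,\xi^{(\tau)}$. The variables $\E[H\mid\xi^{(l)}]-\E H$ have equal variances, and they are the projections of $H-\E H$ onto mutually orthogonal subspaces. Since $\operatorname{Var}H\le1/4$, Bessel's inequality bounds each of these variances by $1/(4(\tau+1))$. Averaging over $\tau$ gives $\E|G_i-\E G_i|\le1/(2\sqrt m)$.

Together, the first two terms contribute at most $3/(2\sqrt m)\le384\,\eps/\delta$ to $\kappa$.

\emph{Third term.} For fixed $\xi$ and $S$, the two scores use the same preferred set. By Lemma~\ref{lem:slack}, they differ by at most $(16\eps/\delta)(1+\beta_ih_i)$. Here $k\beta_i$ counts the nearest neighbors of $i$ in $Z$ that lie outside the set $C_i(\delta/4)$ of the original dataset $X$. We claim that
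\begin{equation}\label{eq:beta}
\frac1n\sum_i\E\beta_i\le\frac1d.
\end{equation}

Call $j$ \emph{displaced} if $\|Z_j-x_j\|>\delta/16$, and let $p$ be the probability of this event. For a unit vector $u$, comparison of even moments with a Gaussian gives $\E e^{t\langle u,\xi_j\rangle}\le e^{t^2\eps^2/(2d)}$. The vector $Z_j-x_j$ is a sum of at most $2m$ independent copies of $\xi_j$. A Chernoff bound over a $\frac12$-net of the sphere yields
\[
p\le5^d\exp\Bigl(-\frac{d(\delta/32)^2}{4m\eps^2}\Bigr)\le5^de^{-8d}.
\]

Let $N_i^0$ be the exact neighborhood of $i$ in $X$, and suppose that $i$ is not displaced. In $Z$, every undisplaced member of $N_i^0$ is within $r_i(X)+\delta/8$ of $i$, while every undisplaced $j\notin C_i(\delta/4)\cup\{i\}$ is farther away than that. So either $K_i$ contains all undisplaced members of $N_i^0$, or all members of $K_i\setminus C_i(\delta/4)$ are displaced. In every case,
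\[
k\beta_i\le k\,\mathbf 1[i\text{ displaced}]+\#\{\text{displaced }j\in N_i^0\}+\#\{\text{displaced }j\in K_i\}.
\]
The first two summands each have expectation $kp$. The points of $Z$ are almost surely distinct, so by Stone's lemma each $j$ lies in at most $9^dk$ of the sets $K_i$. Summing over $i$ bounds the left side of \eqref{eq:beta} by $(2+9^d)p\le(55e^{-8})^d\le1/d$, as claimed.

Finally, $\beta_ih_i\le5d\beta_i+e^{h_i-5d}$. By \eqref{eq:beta} and Lemma~\ref{lem:growth}, $\frac1n\sum_i\E\beta_ih_i\le6$. The third term of \eqref{eq:split} therefore contributes at most $112\,\eps/\delta$, and $\kappa\le496\,\eps/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiselower}]
A faithful rule remains faithful when $\delta$ increases, so we may assume $\eps\le\delta$. Let $Q$ be a cube, sufficiently large in terms of $d,\eps,\delta$, and let $Q^+$ be its $\eps$-neighborhood. Draw $x_1,\dots,x_n$ independently and uniformly from $Q$. It suffices to prove both bounds in expectation for each fixed individual $i$.

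Split $Q$ into finitely many subcubes of diameter at most $\delta$. For large $n$, with probability at least $1/2$ every subcube contains at least $k$ of the points $x_j$, $j\ne i$. Condition on $(x_j,x_j')_{j\ne i}$ and assume that this event holds.

For $x\in Q^+$, let $w(x)$ be the weight vector of $i$ when $i$ is at $x$ and each other $j$ is at $x_j'$. The $k$-th nearest distance is then at most $\delta+2\eps\le3\delta$. Hence
\begin{equation}\label{eq:local}
w_j(x)>0\quad\Longrightarrow\quad\|x_j'-x\|\le4\delta\ \text{ and }\ \|x_j-x\|\le5\delta.
\end{equation}
Let $\zeta,\zeta'$ be two independent noise vectors for $i$, and put $v=\zeta-\zeta'$. Then $\|v\|\le2\eps$, and $\|v\|\ge\eps/2$ with probability at least $1/2$. Before conditioning, each of the two resulting datasets is a uniform noise perturbation of $X$. By the triangle inequality, the expected change between them is at most twice the expected change from $X$. Up to a universal factor, it therefore suffices to compare $w(x_i+\zeta)$ with $w(x_i+\zeta')$.

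\emph{Part (a).} Independently draw $\omega\sim\mathcal N(0,(20\delta)^{-2}I)$ and a uniform phase $\theta$. Let $f(x)=\mathbf 1[\cos(\langle\omega,x\rangle+\theta)>0]$ and $y_j=f(x_j)$. Then
\[
\Pr\bigl(f(x)\ne f(x')\bigr)=\frac1\pi\,\E\dist\bigl(\langle\omega,x-x'\rangle,\,2\pi\mathbb Z\bigr).
\]
This depends only on $\|x-x'\|/\delta$, is at most $1/12$ when $\|x-x'\|\le5\delta$, and tends to $1/2$ at large distances. In particular it is at least $1/3$ when $\|x-x'\|\ge C_1\delta$, for a universal $C_1\ge1$.

Put $a(x)=\sum_jw_j(x)y_j$. The score of $i$ at position $x$ is $a(x)$ if $y_i=1$ and $1-a(x)$ otherwise, so it suffices to bound the change in $a$. By \eqref{eq:local}, $\E_f|a(x)-f(x)|\le1/12$.

Fix $\zeta,\zeta'$ with $\|v\|\ge\eps/2$. Let $t=\lceil2C_1\delta/\eps\rceil$ and $\phi(x)=\E_f|a(x+v)-a(x)|$. For every $x\in Q$ at distance at least $(2t+1)\eps$ from the boundary,
\[
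\sum_{l=0}^{t-1}\phi(x+lv)\ge\E_f|a(x+tv)-a(x)|\ge\frac13-\frac2{12}=\frac16,
\]
and all the points $x+lv$ lie in $Q+\zeta'$. Such $x$ fill at least half of $Q$ when $Q$ is large. Integrating over them shows that the average of $\phi$ on $Q+\zeta'$ is at least $1/(12t)$. This average equals $\E_{x_i,f}|a(x_i+\zeta)-a(x_i+\zeta')|$, which proves (a).

\emph{Part (b).} Since $\|w_i(X)-w_i(X')\|_1\le\E_{\rm seed}|R_i|/k$, it suffices to bound the change in the weight vector. Apply Lemma~\ref{lem:cs} to the family $(w(x))_{x\in Q^+}$. By \eqref{eq:local}, this partitions $Q^+$ into finitely many measurable cells, each contained in a ball of radius $4\delta$. Two points $x,x'$ are separated with probability at most $\|w(x)-w(x')\|_1$.

Let $V$ be uniform in a centered ball of radius $r\le4\delta$. Translation by $v$ moves out of the ball a fraction $\Pr(|V_1|\le\|v\|/2)$ of its volume. The coordinate $V_1$ has an even unimodal density and variance $r^2/(d+2)$, so this fraction is at least $c\min\{1,\sqrt d\,\|v\|/r\}$. Its average over $v$ is thus at least some $p_0\asymp\min\{1,\sqrt d\,\eps/\delta\}$ that does not depend on $r$.

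The density $\psi$ of $v$ is symmetric decreasing, being proportional to the volume of the intersection of two balls. Applying Riesz's inequality to a cell $U$ gives
\[
\Pr(x_i+\zeta\in U,\ x_i+\zeta'\in U)
\le\frac1{\operatorname{vol}Q}\iint_{U\times U}\psi(x-x')\,dx\,dx'
\le\frac{\operatorname{vol}U}{\operatorname{vol}Q}\,(1-p_0).
\]
Summing over the cells, the two points are separated with probability at least $1-(1-p_0)\operatorname{vol}Q^+/\operatorname{vol}Q$, which is at least $p_0/2$ when $Q$ is large. Hence $\E\|w(x_i+\zeta)-w(x_i+\zeta')\|_1\ge p_0/2$, which proves (b).
\end{proof}

\end{document}
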